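# When One Start Is Enough: Concentration Steps for Trimmed Principal Component Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trimmed principal component subspace is the $d$-dimensional affine subspace that best fits a proportion $1-\alpha$ of the data. Its theory concerns the global solution of an NP-hard problem, while practitioners compute the limit of concentration steps from a few starts. This paper gives a large sample theory for the computed estimator. The dimension is fixed, $\alpha\le 1/2$, and the data have a positive continuous density satisfying a tail condition of fourth-moment type.

Under a nondegeneracy condition on the population criterion, a run from any fixed or elemental start settles at a local minimum and is asymptotically linear there. With probability tending to one it does not stop at a saddle point, even when started on one, although no noise is added and the same sample is reused at every step. At strictly unimodal elliptical distributions with an eigenvalue gap, the condition holds and the principal subspace is the only local minimum. A single run then agrees with the exact estimator up to $o_P(n^{-1/2})$. If the eigenvalues are distinct, this remains true with any fraction below $\min\{\alpha,(1-\alpha)/2\}$ of smoothly distributed and sufficiently dispersed outliers. At smooth uncontaminated elliptical models, the same equivalence is proven for the Minimum Covariance Determinant estimator.

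*Keywords:* Affine subspaces, Concentration steps, Principal components, Robustness, Saddle points, Trimming

*MSC:* 62F35, 62H25

## 1. Introduction

Classical Principal Component Analysis (PCA) fits an affine subspace by least squares, and a few outliers can ruin the fit. A natural remedy is to count only the $k=n-\lfloor n\alpha\rfloor$ observations closest to the subspace. Given $X_1,\dots,X_n\in\mathbb R^p$, one minimizes

$$W_n(h)=\min_{\#I=k}\ \frac1n\sum_{i\in I}\operatorname{dist}(X_i,h)^2 \tag{1}$$

over the $d$-dimensional affine subspaces $h$. Croux, García-Escudero, Gordaliza, Ruwet and San Martín (2017) proved existence and consistency of the minimizer $\hat h_n$ and studied its robustness. They also obtained formal asymptotic variances from its influence function.

Problem (1) is NP-hard (Khachiyan, 1995), and the exact algorithm of Simonov et al. (2019) needs $n^{O(p^2)}$ operations. In practice one uses *concentration steps*: keep the $k$ points nearest to the current subspace, apply classical PCA to them, and repeat (Maronna, 2005; Cevallos-Valdiviezo and Van Aelst, 2019). The scheme follows the algorithm of Rousseeuw and Van Driessen (1999) for the Minimum Covariance Determinant (MCD). The simulations of Croux et al. (2017) use it with 500 random starts, but their theorems do not cover its output.

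This gap is a long-standing objection to high breakdown methods. Hawkins and Olive (2002) argued that a fixed number of elemental starts is inadequate in large samples. Moreover, a fixed number of reweighting steps does not improve the rate of convergence of the start (He and Portnoy, 1992; Lopuhaä, 1999). Iterated trimming has been analyzed in regression, from consistent starts by Johansen and Nielsen (2013) and for random designs by Shen and Sanghavi (2019). Lerman et al. (2025) prove global convergence of a reweighting method for a different criterion, when the inliers lie exactly on a subspace. We know of no result on the limit of concentration steps for (1) from an inconsistent start.

Subspace fitting has a specific difficulty. Take a bivariate normal distribution with eigenvalues $\lambda_2<\lambda_1<7\lambda_2$, and let $\alpha=1/2$. Trimming around the *minor* axis multiplies the larger variance by about $0.1427$, so the population step returns the minor axis. The worst line through the center is therefore a fixed point.

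The main result of this paper is that sampling noise alone drives the algorithm away from such points. The known ways of avoiding saddle points use fresh noise at each step (Pemantle, 1990), added perturbations (Jin et al., 2017), or a random start together with a smooth invertible step (Lee et al., 2016). None of these is available here, since the step is a deterministic, piecewise constant function of one sample.

Our argument reflects small triples of observations through their own means. This preserves first and second moments, so a concentration step does not notice the change unless the boundary of its strip separates the triple. We can thus push a trajectory near a saddle point while leaving its past exactly unchanged. The comparison of two trajectories is in the spirit of Jin et al. (2017), and the final count uses the antichain argument of Erdős (1945).

Section 2 fixes the notation and collects preliminary results. Section 3 treats saddle points, and Section 4 gives the convergence theorem for general distributions. Elliptical distributions are studied in Section 5 and contaminated ones in Section 6. Section 7 gives asymptotic variances, Section 8 covers the MCD, and Section 9 concludes. The proofs are in the Appendix.

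## 2. Notation and preliminary results

Throughout, $1\le d<p$ and $0<\alpha\le1/2$ are fixed, and $q=p-d$. The observations are independent with distribution $P$, and we assume:

**(A)** $P$ has a continuous, strictly positive density $f$, with $f(x)=O(|x|^{-p-4})$ and $E|X|^4<\infty$.

The letters $c,C$ denote positive constants that do not depend on $n$.

Let $\rho_h(x)=\operatorname{dist}(x,h)^2$ and $T(x)=(1,x,xx^\top)$. We identify $h$ with the coefficient vector of the quadratic polynomial $\rho_h$, so that $\rho_h(x)=\langle h,T(x)\rangle$. The affine subspaces then form a smooth submanifold $\mathcal A$ of a Euclidean space, with distance $|h-h'|$.

Let $S(h)=\{x:\rho_h(x)\le s(h)\}$ be the strip around $h$ with probability $1-\alpha$, and put

$$m(h)=\int_{S(h)}T\,dP,\qquad W(h)=\langle h,m(h)\rangle .$$

Then $W/(1-\alpha)$ is the trimmed variation of Croux et al. (2017), who prove that it attains its minimum.

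In the sample, $s_n(h)$ is the $k$th smallest of the values $\rho_h(X_i)$. We write $m_n(h)=n^{-1}\sum T(X_i)$, where the sum is over the $k$ nearest points and ties are broken by index. Thus $W_n(h)=\langle h,m_n(h)\rangle$.

ALGORITHM: Given a start $h_0$, let $h_{t+1}$ minimize $\langle\,\cdot\,,m_n(h_t)\rangle$ over $\mathcal A$.

For $k>p$ these minimizers are almost surely unique. Hence $W_n(h_t)$ decreases strictly until the sequence becomes constant, which happens after finitely many steps. We call the final value $h_\infty$.

A start is *admissible* if it is of one of two types.

1. It is computed from external randomization and at most $n/2$ observations, selected independently of the data, and its distance to the origin is bounded in probability. This covers every fixed subspace, and the *elemental* start through $d+1$ randomly chosen observations.
2. It is $\{x: v_j^\top x=\operatorname{med}_i v_j^\top X_i,\ j\le q\}$, where the orthonormal vectors $v_j$ are chosen independently of the data.

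We need some notation for derivatives. In a chart $\theta\mapsto h(\theta)$, let $\dot\rho(x)=J(\theta)T(x)$ be the gradient of $\rho_{h(\theta)}(x)$ in $\theta$. Let $\nu_h$ be the measure on $\partial S(h)$ with density $f/|\nabla_x\rho_h|$ with respect to area. A bar denotes the average under $\nu_h$. Define

$$\Psi(\theta,\theta')=J(\theta')\,m(h(\theta)),\qquad H=\partial_{\theta'}\Psi\big|_{\theta'=\theta},\qquad B=\int(\dot\rho-\bar{\dot\rho})(\dot\rho-\bar{\dot\rho})^\top d\nu_h .$$

The matrix $H$ is the Hessian of the criterion with the strip held fixed, and $B$ accounts for the motion of the strip.

**Lemma 1.** *Under (A):*

(a) *If $h\ne h'$, then $\partial S(h)\cap\partial S(h')$ has zero area.*

(b) *The maps $s$ and $m$ are $C^1$, the matrix $B$ is positive definite, and $\partial_\theta\Psi=-B$ at $\theta'=\theta$. The function $W$ is $C^2$, with gradient $\Psi(\theta,\theta)$ and Hessian $H-B$.*

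(c) *On compact sets, $\langle h',m(h)\rangle-W(h')\ge c|h-h'|^2$.*

(d) *If $h$ is critical for $W$ and $H$ is positive definite, then $h$ is the only minimizer of $\langle\,\cdot\,,m(h)\rangle$. The minimizer depends continuously on the moment vector near $m(h)$.*

The sampling error of a step is described by the process

$$G_n(h)=\sqrt n\,(P_n-P)\varphi_h,\qquad \varphi_h=I_{S(h)}\cdot\big(T-\bar T(h)\big),$$

where $P_n$ is the empirical measure.

**Lemma 2.** *Assume (A) and an admissible start, and let $\eta>0$. There are a compact set $\mathcal K\subset\mathcal A$ containing all critical points of $W$, a constant $C$ and numbers $\varepsilon_n\downarrow0$ such that, for large $n$, the following hold with probability at least $1-\eta$.*

(R1) *Every subset of $k$ observations has a unique least squares subspace. These subspaces and $h_0$ lie in $\mathcal K$.*

(R2) *On $\mathcal K$ we have $|s_n-s|\le\varepsilon_n$, $|m_n-m|\le Cn^{-1/2}$ and $|m_n-m-n^{-1/2}G_n|\le\varepsilon_nn^{-1/2}$.*

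(R3) *On $\mathcal K$ we have $|G_n(h)-G_n(h')|\le\varepsilon_n(1+\sqrt n\,|h-h'|)$.*

(R4) *In every direction, the middle order statistics of the projected data are within $\varepsilon_n$ of the population median.*

A sample with these properties, together with its start, is called *regular*.

A critical point of $W$ is a *saddle point* if its Hessian has a negative eigenvalue. Our second assumption concerns the population criterion only.

**(B)** Every critical point $h_*$ of $W$ is either a local minimum with positive definite Hessian, or a saddle point near which

$$|W(h)-W(h_*)|\le C|\nabla W(h)|^2. \tag{2}$$

Inequality (2) is automatic at a nondegenerate critical point, so (B) holds whenever $W$ is a Morse function. It also allows the manifolds of saddle points produced by repeated eigenvalues.

The next lemma adapts the Łojasiewicz length argument (see Absil, Mahony and Andrews, 2005).

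**Lemma 3.** *Assume (A) and (B), and write $\sigma_t=|h_{t+1}-h_t|$. For regular samples and $t<t'$:*

(a) $W(h_{t'})\le W(h_t)-c\sigma_t^2+Cn^{-1/2}$;

(b) $|\nabla W(h_t)|\le C\sigma_t+Cn^{-1/2}$;

(c) $|h_t-h_{t'}|\le C|W(h_t)-W(h_{t'})|^{1/2}+C(t'-t)n^{-1/4}$.

## 3. Escape from saddle points

Near a critical point we can choose coordinates in which $B$ is the identity and $H$ is diagonal. The linearized step is then $H\theta_{t+1}=\theta_t$. Two trajectories cannot both stay near a saddle point for long if one of them is pushed in an unstable direction. The following lemma, an instance of Perron's method, makes this precise. It allows $H$ to be singular, which happens when the trimmed covariance matrix has tied eigenvalues.

**Lemma 4.** *Let $H$ be diagonal with entries $\kappa_j\ge0$ and $\kappa_1<1$, and let $v$ be a vector with $v_1\ne0$. There are $\delta_0>0$, $\omega<1$ and $C$ with the following property. Suppose that $a>0$, $\Delta_0=0$, $|\Delta_\ell|\le1$, $\chi_i\in\{0,1\}$, $\chi_0=1$, and*

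$$|H\Delta_{i+1}-\Delta_i+\chi_iav|\le\delta_0\big(|\Delta_i|+|\Delta_{i+1}|+a\big),\qquad 0\le i<\ell. \tag{3}$$

*Then $a\le C\omega^\ell$.*

The central step of the paper is the following.

**Proposition 1 (Escape).** *Assume (A), (B) and an admissible start. Let $\ell_n/\log n\to\infty$, $L_n\le n^{1/5}$ and $\delta_n\to0$. Let $E_n$ be the event that the sample is regular and that, for some $\tau\le L_n-\ell_n$, all of $h_\tau,\dots,h_{\tau+\ell_n}$ lie within $\delta_n$ of one saddle point. Then $\Pr(E_n)\to0$.*

The start need not be random. It may be the saddle point itself.

## 4. Convergence of the computed estimator

Under (A) and (B), $W$ has finitely many local minima. For each local minimum $h_\bullet$, take a chart centered at it and define $\hat h_n(h_\bullet)=h(\hat\theta_n)$, where

$$\hat\theta_n=-(H-B)^{-1}(P_n-P)\big[I_{S(h_\bullet)}(\dot\rho-\bar{\dot\rho})\big]. \tag{4}$$

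By the central limit theorem, $\sqrt n\,\hat\theta_n$ is asymptotically normal.

**Lemma 5.** *Assume (A), and let $h_\bullet$ be a nondegenerate local minimum. It has a neighborhood with the following property. If $u_n/\log n\to\infty$ and $h_\tau$ lies in this neighborhood, then*

$$\sup_{t\ge\tau+u_n}|h_t-\hat h_n(h_\bullet)|=o(n^{-1/2}),$$

*uniformly over $\tau$ and over regular samples.*

**Theorem 1 (Convergence).** *Assume (A), (B) and an admissible start. If $t_n/\log n\to\infty$, then*

$$\min_{h_\bullet}\ \sup_{t_n\le t\le\infty}|h_t-\hat h_n(h_\bullet)|=o_P(n^{-1/2}),$$

*where $h_\bullet$ ranges over the local minima of $W$. If $W$ has only one local minimum, then the exact minimizer $\hat h_n$ of (1) satisfies*

$$\sup_{t_n\le t\le\infty}|h_t-\hat h_n|=o_P(n^{-1/2}). \tag{5}$$

The order $\log n$ cannot be reduced in general. Equation (A.4) below gives $|\theta_t|\le C|\theta_{t+1}|+Cn^{-1/2}$ near a minimum. A fixed start that is close to the minimum, but different from it, therefore needs of order $\log n$ steps to reach accuracy $n^{-1/2}$.

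Within (A) and (B), Theorem 1 determines exactly when a fixed number of starts is enough.

**Corollary 1.** *Assume (A) and (B), and suppose that $W$ has a unique global minimizer. Run the algorithm to convergence from $N$ independent elemental starts, with $N$ fixed, and let $h^{(N)}$ be the output with the smallest $W_n$.*

(a) *The estimator $h^{(N)}$ is consistent if and only if $W$ has no other local minimum.*

(b) *There is $\pi>0$, not depending on $N$, such that for every $\delta>0$,*

$$\liminf_n\ \Pr\big(\sqrt n\,|h^{(N)}-\hat h_n|\le\delta\big)\ge1-(1-\pi)^N .$$

## 5. Uniqueness of the local minimum for elliptical distributions

Consider a density

$$f(x)=|\Sigma|^{-1/2}g\big((x-\mu)^\top\Sigma^{-1}(x-\mu)\big), \tag{6}$$

where $g$ is continuous and strictly decreasing on $[0,\infty)$ and fourth moments are finite. Let $\lambda_1\ge\dots\ge\lambda_p>0$ be the eigenvalues of $\Sigma$. When $\lambda_d>\lambda_{d+1}$, let $h_P$ be the subspace through $\mu$ spanned by the first $d$ eigenvectors. Croux et al. (2017) identify $h_P$ as the global minimizer. The next theorem finds all critical points. They turn out to be those of classical PCA (Baldi and Hornik, 1989), at every trimming level considered here.

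**Theorem 2 (No spurious minima).** *Let $P$ be as in (6), with $\lambda_d>\lambda_{d+1}$. Then (A) and (B) hold. The critical points of $W$ are the subspaces through $\mu$ spanned by eigenvectors of $\Sigma$, and $h_P$ is the only local minimum. Consequently, (5) holds for every admissible start.*

In the bivariate example of the Introduction, a run started exactly on the minor axis thus ends near the major axis with probability tending to one.

## 6. Robustness

Theorem 1 requires no symmetry, so it also applies to contaminated distributions. Let $P_0$ be as in (6). Let $Y$ have any $C^2$ density which, together with its first two derivatives, is $O(|x|^{-p-5})$. Any finite mixture of nondegenerate normal distributions qualifies. Let $Q_R$ be the law of $\mu+RY$, and put

$$P_R=(1-\varepsilon)P_0+\varepsilon Q_R .$$

For large $R$, the covariance matrix of $P_R$ is dominated by the outliers.

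**Theorem 3 (Dispersed outliers).** *Suppose that $\Sigma$ has distinct eigenvalues and that $\varepsilon<\min\{\alpha,(1-\alpha)/2\}$. There is $R_0$ such that, for each fixed $R\ge R_0$, the distribution $P_R$ satisfies (A) and (B) and its criterion has exactly one local minimum $h_R$. Hence (5) holds at $P_R$ for every admissible start. Moreover, $h_R\to h_P$ as $R\to\infty$.*

With $\alpha=1/3$, any fraction of outliers below one third is allowed. The start may consist entirely of outliers, so in this model there is no need to search for a clean elemental subset. The theorem does not cover tight clusters, whose spread stays fixed as they move away.

## 7. Asymptotic variances

In the setting of Theorem 2, take $\mu=0$ and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. Write the output $h_\infty$ of a single run as

$$x_j=\beta_j+\sum_{i\le d}Z_{ji}x_i,\qquad j>d,$$

and put $a_j=\int_{S(h_P)}x_j^2\,dP$. The derivative of $\rho$ in $Z_{ji}$ is $-2x_ix_j$, and its boundary average vanishes by symmetry. Formula (4) and the Hessian (A.6) give

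$$Z_{ji}=\frac{\lambda_j}{a_j(\lambda_i-\lambda_j)}\ P_n\big[I_{S(h_P)}x_ix_j\big]+o_P(n^{-1/2}).$$

The variables $\sqrt n\,Z_{ji}$ are therefore asymptotically independent and normal, with variances

$$\frac{\lambda_j^2}{a_j^2(\lambda_i-\lambda_j)^2}\int_{S(h_P)}x_i^2x_j^2\,dP .$$

At the normal model this equals

$$\frac{\lambda_i\lambda_jc_j}{(1-\alpha)(\lambda_i-\lambda_j)^2},\qquad c_j=\frac{(1-\alpha)\lambda_j}{a_j}.$$

These are the variances that Croux et al. (2017) derive formally for the components of the eigenvectors orthogonal to the subspace. One run of the algorithm attains them.

## 8. The Minimum Covariance Determinant estimator

Replace $\mathcal A$ by the family of quadratic polynomials

$$\rho(x)=(x-b)^\top\Gamma(x-b),\qquad \Gamma\text{ positive definite},\quad\det\Gamma=1.$$

Then (1) becomes the MCD problem, and the algorithm becomes the iteration of Rousseeuw and Van Driessen (1999). The limit distribution of the exact MCD is known from Butler, Davies and Jhun (1993) and Cator and Lopuhaä (2010). The next result transfers it to the computed estimator.

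**Theorem 4.** *Let $P$ be as in (6), with $g$ continuously differentiable and $g'<0$. Start from the mean and covariance matrix of $p+1$ randomly chosen observations. Run the concentration steps to convergence, or for $t_n$ steps with $t_n/\log n\to\infty$. The mean and covariance matrix of the retained points differ from the exact MCD estimates by $o_P(n^{-1/2})$.*

## 9. Conclusions

Under (A) and (B), the only asymptotic obstacles to concentration steps are the local minima of the population criterion. The discreteness of the sample problem has no first order effect, and sampling noise removes the wrong fixed points at saddles. At unimodal elliptical distributions with an eigenvalue gap there are no spurious local minima, and the same holds under the dispersed contamination of Section 6. In these models one run is asymptotically equivalent to the exact solution of an NP-hard problem.

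The results are asymptotic, with the dimension and the distribution fixed. They give no explicit sample size and do not cover Cauchy tails. They also do not make multiple starts superfluous, because Corollary 1 shows that a second local minimum defeats any fixed number of elemental starts with positive probability. The reflection argument uses little beyond the fact that a step depends on first and second moments, so trimmed $k$-means and robust linear clustering are natural cases to study next.

## Appendix A. Proofs

**Proof of Lemma 1.** (a) For $q\ge2$, the cylinder $\partial S(h)$ is a connected analytic hypersurface. If the polynomial $\rho_{h'}-s(h')$ vanishes on a subset of positive area, it vanishes on the whole cylinder. Then $h'$ is parallel to $h$ and the two cross-sectional spheres coincide, so $h=h'$.

For $q=1$, an intersection of positive area means that the two slabs share a face. They cannot lie on opposite sides of it, because $2(1-\alpha)\ge1$ and $f>0$. Having equal probabilities, they coincide.

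(b) Put $M(h,s)=\int_{\rho_h\le s}T\,dP$, and let $F(h,s)$ be its first coordinate. The formula for differentiating an integral over a moving domain gives

$$\partial_sM=\int T\,d\nu,\qquad \partial_\theta M=-\int T\dot\rho^\top d\nu ,$$

where $\nu$ is the boundary measure at level $s>0$. The integrands are $O((1+|x|)^{-p})$, and the cylinder has $d<p$ unbounded directions. So the integrals converge locally uniformly in $(h,s)$. This justifies the formulas by truncation and shows that $M$ is $C^1$.

Since $\partial_sF>0$, the implicit function theorem gives $\partial_\theta s=\bar{\dot\rho}$ and

$$\partial_\theta m=-\int T(\dot\rho-\bar{\dot\rho})^\top d\nu_h.$$

Multiplying by $J$ gives $\partial_\theta\Psi=-B$.

Among sets of probability $1-\alpha$, the integral of $\rho_{h'}$ is smallest on $S(h')$, and only there up to null sets. By (a),

$$W(h')\le\langle h',m(h)\rangle,\quad\text{with equality only if }h'=h. \tag{A.1}$$

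The two sides have the same gradient at $h'=h$. Hence $\nabla W=\Psi(\theta,\theta)$, and the Hessian is $H-B$.

A directional derivative of $\rho_h$ has the form $-2y^\top(Zu+\beta)$, where $u$ are coordinates along $h$ and $y$ is the residual. For $(Z,\beta)\neq0$ this function is odd in $y$ and not identically zero on $\partial S(h)$. It is therefore not constant there, and $B$ is positive definite.

(c) The difference $\langle h',m(h)\rangle-W(h')$ vanishes with its $\theta'$-gradient on the diagonal. Its $\theta'$-Hessian is jointly continuous and equals $B$ on the diagonal. This proves (c) near the diagonal. Elsewhere use (A.1) and compactness.

(d) The function $\langle\,\cdot\,,m(h)\rangle$ is the classical PCA criterion of $P$ restricted to $S(h)$. Its critical points pass through the mean and are spanned by eigenvectors of the covariance matrix. The Hessian is positive definite only if these eigenvectors belong to the $d$ largest eigenvalues and those are separated from the others. Uniqueness and continuity follow. □

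**Proof of Lemma 2.** Almost surely, every $k$-subset has a covariance matrix with distinct eigenvalues. Its mean has norm at most $2P_n|x|$. Similarly, a critical point of $W$ passes through a point of norm at most $2E|X|$. This gives $\mathcal K$ and (R1). Property (R4) follows from the Glivenko–Cantelli theorem for halfspaces and $f>0$.

The sets $\{\rho_h\le s\}$ form a VC class and $T\in L^2(P)$. So the functions $T\,I\{\rho_h\le s\}$ form a Donsker class (van der Vaart and Wellner, 1996, Sections 2.5–2.6). They are $L^2$-continuous in $(h,s)$. Since $\partial_sF$ is continuous and positive, $s_n-s=O_P(n^{-1/2})$ uniformly on $\mathcal K$.

Almost surely a quadric contains only a bounded number of observations. Also $\max_i|T(X_i)|=o_P(\sqrt n)$, so ties are negligible. Asymptotic equicontinuity now gives, uniformly on $\mathcal K$,

$$m_n(h)=m(h)+(s_n-s)\,\partial_sM+(P_n-P)\big[T\,I_{S(h)}\big]+o_P(n^{-1/2}).$$

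The first coordinate of $m_n-m$ is $O(1/n)$. Solving that coordinate for $s_n-s$ and using $\bar T=\partial_sM/\partial_sF$ gives (R2).

For $|h-h'|\le n^{-1/4}$, property (R3) follows from equicontinuity. For larger distances it follows from $\sup_{\mathcal K}|G_n|=O_P(1)$. □

**Proof of Lemma 3.** We have $W_n(h_t)\ge\langle h_{t+1},m_n(h_t)\rangle$ and $W_n(h_{t'})\le W_n(h_{t+1})$. Together with (R2) and Lemma 1(c), this gives (a).

The projection of $m_n(h_t)$ on the tangent space at $h_{t+1}$ vanishes. The projection of $m(h_t)$ on the tangent space at $h_t$ is $\nabla W(h_t)$. Since the projection is Lipschitz in the base point on $\mathcal K$, (b) follows from (R2).

For (c), note that by (2) and compactness there are finitely many critical values. Let $w(z)$ be the distance from $z\in\mathbb R$ to this finite set. Then $w(W(h))\le C|\nabla W(h)|^2$ on $\mathcal K$. The function $\phi(z)=\int_0^zw^{-1/2}$ is increasing and Hölder continuous with exponent $1/2$. Write $\phi_t=\phi(W(h_t))$.

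Suppose that $\sigma_t\ge C_1n^{-1/4}$, with $C_1$ large. By (a), $W$ decreases by at least $c\sigma_t^2/2$ in this step. By (b), $w\le C\sigma_t^2$ on the interval $[W(h_t)-c\sigma_t^2/2,\,W(h_t)]$. Hence $\phi_t-\phi_{t+1}\ge c'\sigma_t$.

If instead $\sigma_t<C_1n^{-1/4}$, then (a) gives $\phi_t-\phi_{t+1}\ge-Cn^{-1/4}$. In both cases

$$\sigma_t\le C(\phi_t-\phi_{t+1})+C'n^{-1/4}.$$

Summing over the steps and using Hölder continuity proves (c). □

**Proof of Lemma 4.** Choose $\omega<1$ larger than every $\kappa_j$ that is below 1. Write

$$z_i=H\Delta_{i+1}-\Delta_i=-\chi_iav+e_i .$$

Put $D=\max_{i\le\ell}\omega^i|\Delta_i|$ and $E=\max_{i<\ell}\omega^i|e_i|$. By (3), $E\le C\delta_0(D+a)$.

In a coordinate with $\kappa_j\ge1$, we have $|\Delta_{i+1,j}|\le|\Delta_{i,j}|+|z_i|$. Since $\Delta_0=0$, it follows that $\omega^i|\Delta_{i,j}|\le C(a+E)$.

In a coordinate with $\kappa_j<\omega$, we solve backwards, with $0^0=1$:

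$$\Delta_{i,j}=\kappa_j^{\ell-i}\Delta_{\ell,j}-\sum_{l=i}^{\ell-1}\kappa_j^{l-i}z_{l,j}. \tag{A.2}$$

This gives $\omega^i|\Delta_{i,j}|\le\omega^\ell+C(a+E)$.

Thus $D\le C(a+E+\omega^\ell)$, and for small $\delta_0$ we get $E\le C\delta_0(a+\omega^\ell)$. Now take $i=0$ and $j=1$ in (A.2). Since $\chi_0=1$ and $\chi_l\ge0$,

$$a|v_1|\le a|v_1|\sum_l\kappa_1^l\chi_l\le\omega^\ell+C\delta_0(a+\omega^\ell).$$

The claim follows once $C\delta_0\le|v_1|/2$. □

**Proof of Proposition 1.** By (B), the local minima are isolated critical points, and by continuity of the Hessian they cannot accumulate at a saddle point. So they are finite in number, and the saddle points form a compact set. Suppose that $\Pr(E_n)\not\to0$. We derive a contradiction in four steps.

*1. A limiting orbit.* On $E_n$ take the least possible $\tau$, and let $\mathcal O_n=\{h_0,\dots,h_{\tau+\ell_n}\}$. The pair $(\mathcal O_n,h_\tau)$ ranges over a compact metric space, where subsets of $\mathcal K$ carry the Hausdorff distance. For a start of the second type we adjoin the frame $(v_j)$ to this pair. By compactness, there is a point $(\mathcal O,h_*)$ such that each of its neighborhoods $\mathcal N$ satisfies

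$$\limsup_n\Pr(E_n')>0,\qquad E_n'=E_n\cap\{(\mathcal O_n,h_\tau)\in\mathcal N\}. \tag{A.3}$$

In particular, this point is a limit of outcomes in $E_n$ along some sequence $n\to\infty$.

Along that sequence $h_\tau$ and $h_{\tau+1}$ both tend to $h_*$. Hence $h_*$ is a saddle point that minimizes $\langle\,\cdot\,,m(h_*)\rangle$, and $H$ is positive semidefinite there. Choose a chart centered at $h_*$ in which $B$ is the identity and $H$ is diagonal, with entries $\kappa_j\ge0$ and $\kappa_1<1$.

We claim that $\mathcal O$ is countable. Since $L_nn^{-1/4}\to0$, Lemma 3(c) shows that $W$ is injective on $\mathcal O$. So $\mathcal O$ contains finitely many critical points.

Let $h=\lim h_t$ and $h'=\lim h_{t'}$ belong to $\mathcal O$, with $W(h')<W(h)$. By Lemma 3(a), eventually $t'>t$. Parts (a) and (b) then give

$$W(h')\le W(h)-c|\nabla W(h)|^2.$$

The nonempty intervals $\big(W(h)-c|\nabla W(h)|^2,\,W(h)\big)$ attached to the noncritical points of $\mathcal O$ are therefore disjoint. This proves the claim. As $\mathcal O$ is countable and compact, its isolated points are dense in it.

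*2. Where to perturb the sample.* Since $B_{11}=1$, there is $x_*\in\partial S(h_*)$ such that $v=\dot\rho(x_*)-\bar{\dot\rho}$ has $v_1\ne0$. Take $\delta_0$ from Lemma 4. Choose an open chart ball $U$ around $h_*$, of diameter at most 1, and an open neighborhood $O$ of $x_*$, such that:

- on $U\times U$, the two partial derivatives of $\Psi$ are within $\delta_0/3$ of $-B$ and $H$;
- for $x\in O$ and $h,h(\theta')\in U$, we have $|J(\theta')(T(x)-\bar T(h))-v|\le\delta_0/9$.

Choose an isolated point $h^\circ$ of $\mathcal O$, possibly $h_*$ itself, close enough to $h_*$ for two properties to hold. First, $\partial S(h^\circ)$ meets $O$. Second, $U$ contains the closed ball with center $h^\circ$ and radius $C|W(h^\circ)-W(h_*)|^{1/2}$, where $C$ is the constant in Lemma 3(c).

By Lemma 1(a) and countability, there is a point $x_0\in O\cap\partial S(h^\circ)$ that lies on no boundary $\partial S(h)$ with $h\in\mathcal O\setminus\{h^\circ\}$. For a start of the second type, we also take $x_0$ off the $q$ population median hyperplanes of the limiting frame. These meet $\partial S(h^\circ)$ in sets of zero area. Indeed, for $q\ge2$ the cylinder is nowhere flat, and for $q=1$ a face of the slab has more than half of the mass on one side.

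The set $\mathcal O\setminus\{h^\circ\}$ is compact. Hence it has an open neighborhood $\mathcal V$, and there is a ball $\mathbb B\subset O$ centered at $x_0$, such that

$$|\rho_h(x)-s(h)|\ge c\qquad\text{for all }h\in\mathcal V,\ x\in\mathbb B.$$

Where relevant, we also take $\mathbb B$ at positive distance from the median hyperplanes.

For a triple $z=(z_1,z_2,z_3)$ with mean $\bar z$, define

$$\iota z=(2\bar z-z_1,\ 2\bar z-z_2,\ 2\bar z-z_3).$$

This involution preserves Lebesgue measure and the sum $T(z_1)+T(z_2)+T(z_3)$.

Let $e$ be a short inward normal vector to $S(h^\circ)$ at $x_0$. The triple $(x_0+2e,\,x_0-e,\,x_0-e)$ has one point strictly inside the strip and two strictly outside. For its image under $\iota$ these numbers are reversed. Let $Z^-$ be a small open neighborhood of this triple, and put $Z^+=\iota Z^-$. We take both sets inside $\mathbb B^3$.

There is a small open neighborhood $\mathcal V^\circ$ of $h^\circ$ with the following property. For $h\in\mathcal V^\circ$, the strip $S(h)$ contains exactly one point of each triple in $Z^-$ and exactly two points of each triple in $Z^+$. In particular, $\mathcal V$ and $\mathcal V^\circ$ are disjoint.

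Choose $\mathcal N$ so small that, on $E_n'$ and for large $n$, the set $\mathcal O_n$ lies in $\mathcal V\cup\mathcal V^\circ$ and meets $\mathcal V^\circ$. We also require that $h_\tau,\dots,h_{\tau+\ell_n}$ lie in the same one of these two sets as $h_*$. The first time $t_0$ at which $h_t\in\mathcal V^\circ$ then satisfies $t_0\le\tau$.

For $t_0\le t\le\tau+\ell_n$, Lemma 3(a) places $W(h_t)$ between $W(h_{\tau+\ell_n})$ and $W(h_{t_0})$, up to $O(n^{-1/2})$. If $\mathcal V^\circ$ and $\mathcal N$ are small enough, Lemma 3(c) and the choice of $h^\circ$ give

$$h_{t_0},\dots,h_{t_0+\ell_n}\in U\qquad\text{on }E_n'.$$

*3. Two samples.* Group the observations into disjoint triples by index. For a start of the first type, leave out the observations that it uses. Suppose that two samples, with the same external randomization, both belong to $E_n'$. Suppose also that the second, marked by a tilde, is obtained from the first by applying $\iota$ to $j\ge1$ triples lying in $Z^-$. We show that $j<\sqrt{n\varepsilon_n}$ for large $n$.

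The two starts agree; for the second type this follows from (R4). If $h\in\mathcal V$, then by (R2) the ball $\mathbb B$ is strictly inside or strictly outside the sample strip. So both samples retain the same indices. Since $\iota$ preserves sums of $T$, we have $\tilde m_n(h)=m_n(h)$ exactly.

It follows that $\tilde h_t=h_t$ for $t\le t_0$. The two samples thus have the same $t_0$, and both orbits stay in $U$ for the next $\ell_n$ steps. Put $\Delta_i=\tilde\theta_{t_0+i}-\theta_{t_0+i}$, so that $\Delta_0=0$.

For $t=t_0+i$, subtract the first order conditions $J(\theta_{t+1})m_n(h_t)=0$ and $J(\tilde\theta_{t+1})\tilde m_n(\tilde h_t)=0$. This gives

$$\begin{aligned}0={}&\big[\Psi(\tilde\theta_t,\tilde\theta_{t+1})-\Psi(\theta_t,\theta_{t+1})\big]+\big[J(\tilde\theta_{t+1})-J(\theta_{t+1})\big](\tilde m_n-m)(\tilde h_t)\\&+J(\theta_{t+1})\big[(\tilde m_n-m)(\tilde h_t)-(m_n-m)(h_t)\big].\end{aligned}$$

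The first term is $H\Delta_{i+1}-\Delta_i$, up to an error of at most $(\delta_0/3)(|\Delta_i|+|\Delta_{i+1}|)$. The second term is $O(n^{-1/2}|\Delta_{i+1}|)$. By (R2) and (R3), the third term is

$$J(\theta_{t+1})(\tilde P_n-P_n)\varphi_{h_t}+O\big(\varepsilon_n(|\Delta_i|+n^{-1/2})\big).$$

If $h_t\in\mathcal V$, then $(\tilde P_n-P_n)\varphi_{h_t}=0$. If $h_t\in\mathcal V^\circ$, each reflected triple adds two points to $S(h_t)$ and removes one. In that case the main part of the third term is within $a\delta_0/3$ of $av$, where $a=j/n$.

Suppose that $j\ge\sqrt{n\varepsilon_n}$.Then $\varepsilon_nn^{-1/2}\le\sqrt{\varepsilon_n}\,a$. For large $n$, inequality (3) therefore holds with $\chi_i=I\{h_{t_0+i}\in\mathcal V^\circ\}$. Lemma 4 gives $1/n\le a\le C\omega^{\ell_n}$, which is impossible because $\ell_n/\log n\to\infty$.

*4. Counting.* Call a triple *active* if it lies in $Z^-\cup Z^+$. With probability tending to one there are at least $cn$ active triples. Condition on the external randomization, on all other observations, and on the unordered pair $\{z,\iota z\}$ of each active triple.

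Since $\iota$ preserves Lebesgue measure, the active triples choose their two positions independently, with odds given by the ratio of the product densities. These odds are bounded above and below, because $f$ is continuous and positive. Each choice can therefore be generated by using a fair coin with a fixed probability $c>0$, and another coin otherwise. Condition also on which coins are used and on the outcomes of the other coins. With probability tending to one, $N_n\ge c'n$ independent fair coins remain.

The event $E_n'$ now corresponds to a subset of $\{0,1\}^{N_n}$, where 1 stands for $Z^+$. By Step 3, each chain in this subset has at most $1+\sqrt{n\varepsilon_n}$ elements. The subset is thus a union of at most that many antichains. By Sperner's theorem, an antichain has at most $\binom{N_n}{\lfloor N_n/2\rfloor}\le 2^{N_n}/\sqrt{N_n}$ elements. Hence

$$\Pr(E_n')\le C\big(\sqrt{\varepsilon_n}+n^{-1/2}\big)+o(1)\to0,$$

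which contradicts (A.3). □

**Proof of Lemma 5.** Use a chart centered at $h_\bullet$ in which $B$ is the identity. All eigenvalues of $H$ then exceed 1. By Lemma 1(d) and (R2), $\theta_{t+1}$ is as small as we wish when $\theta_t$ is small and $n$ is large. The first order condition reads

$$H\theta_{t+1}-\theta_t+n^{-1/2}J(0)G_n(h_\bullet)=e_t. \tag{A.4}$$

By (R2) and (R3), for any $\delta>0$ we have $|e_t|\le\delta(|\theta_t|+|\theta_{t+1}|+n^{-1/2})$, provided that $\theta_t$ lies in a sufficiently small ball and $n$ is large.

Fixing a small $\delta$ gives $|\theta_{t+1}|\le\gamma|\theta_t|+Cn^{-1/2}$ with $\gamma<1$. The orbit therefore stays in the ball, and $|\theta_t|\le C'n^{-1/2}$ after $O(\log n)$ steps. From then on $e_t=o(n^{-1/2})$ uniformly, and (A.4) gives

$$|\theta_{t+1}-\hat\theta_n|\le\gamma|\theta_t-\hat\theta_n|+o(n^{-1/2}).$$

Iterating this inequality proves the lemma. □

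**Proof of Theorem 1.** Decreasing $t_n$ strengthens the claim, so we may assume that $t_n\le n^{1/5}$. Put $L_n=\lfloor t_n/2\rfloor$, and choose $\ell_n$ with $\ell_n/\log n\to\infty$ and $\ell_n/L_n\to0$. Fix $\eta>0$ and consider a regular sample.

The sequence $W_n(h_t)$ is bounded and nonincreasing. So on some block of $\ell_n$ steps before time $L_n$ it decreases by $O(\ell_n/L_n)$. By Lemma 3(c), this block has diameter $o(1)$. By Lemma 3(b) and compactness, it lies within a deterministic distance $\delta_n\to0$ of a critical point.

Proposition 1 shows that, outside an event of probability $\eta+o(1)$, this critical point is a local minimum. Lemma 5 applies from the start of the block. Since $\eta$ is arbitrary, the first claim follows.

Now suppose that the global minimizer $h_\bullet$ of $W$ is unique. The exact estimator is a fixed point of the step, so it lies in $\mathcal K$. By (R2), $W(\hat h_n)\le W(h_\bullet)+O(n^{-1/2})$, and hence $\hat h_n\to h_\bullet$. Lemma 5, applied to the constant orbit at $\hat h_n$, gives

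$$|\hat h_n-\hat h_n(h_\bullet)|=o_P(n^{-1/2}). \tag{A.5}$$

If there is no other local minimum, (5) follows. □

**Proof of Corollary 1.** With probability tending to one the starts use disjoint observations, and they are then independent. Since $f>0$, an elemental start falls in any given nonempty open set with a positive probability that does not depend on $n$.

If there is a second local minimum, then with probability bounded away from zero all $N$ starts lie in the neighborhood that Lemma 5 attaches to it. The estimator is then inconsistent. The converse is Theorem 1. This proves (a).

For (b), let $\pi$ be the probability of the corresponding neighborhood of the global minimum. By Theorem 1 every run ends near a local minimum. If one run ends near the global minimum, so does the best run, because $W_n\to W$ uniformly on compact sets. Theorem 1 and (A.5) complete the proof. □

**Proof of Theorem 2.** Take $\mu=0$. Monotonicity of $g$ and the finite fourth moment imply $f(x)=O(|x|^{-p-4})$, so (A) holds.

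*1. Critical points.* Write $h=\{x:V^\top x=b\}$, where $(U,V)$ is an orthogonal matrix and $V$ has $q$ columns. Choose $V$ so that $\Sigma_V=V^\top\Sigma V$ is diagonal. The density $f_V$ of $V^\top X$ is then even in each coordinate and strictly decreasing in its absolute value. By Lemma 1(b),

$$\partial_{b_j}W=-2\int_{|z|^2\le s(h)}z_j\,f_V(b+z)\,dz .$$

Pairing $z_j$ with $-z_j$ shows that this derivative has the sign of $b_j$. It vanishes only when $b_j=0$.

Let $b=0$, and tilt $U$ to $U+VZ$. Ellipticity gives

$$E(U^\top X\mid V^\top X)=U^\top\Sigma V\Sigma_V^{-1}V^\top X.$$

The gradient in $Z$ is therefore

$$-2\int_{S(h)}V^\top xx^\top U\,dP=-2A\,\Sigma_V^{-1}V^\top\Sigma U,\qquad A=\int_{S(h)}V^\top xx^\top V\,dP .$$

Since $A$ is positive definite, the gradient vanishes exactly when $V^\top\Sigma U=0$. This means that $h$ is spanned by eigenvectors of $\Sigma$.

*2. The Hessian.* At a critical point $h_*$, use an eigenbasis in which $h_*$ is spanned by the axes $i\in I$. Take the chart

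$$x_j=\beta_j+\sum_{i\in I}Z_{ji}x_i,\qquad j\notin I.$$

By central symmetry $W$ is even in $\beta$, so the mixed block of the Hessian vanishes.

At $h_*$ the matrix $A$ is diagonal, with entries $a_j=\int_{S(h_*)}x_j^2\,dP$. To first order, $(V^\top\Sigma U)_{ji}=(\lambda_j-\lambda_i)Z_{ji}$. By Step 1, the $Z$-block is diagonal, with entries

$$2a_j(\lambda_i-\lambda_j)/\lambda_j. \tag{A.6}$$

The $\beta$-block is diagonal by sign symmetry. With $r^2=s(h_*)$, the formula $H-B$ shows that its $j$th entry is

$$2\int_{|y|\le r}f_V\,dy-2\int_{|y|=r}\frac{y_j^2}{r}\,f_V\,d(\text{area}).$$

Split the ball into chords parallel to the $j$th axis. The second integral is obtained from the first by replacing $f_V$ on each chord by its value at the endpoints, which is smaller. So the $\beta$-block is positive definite.

By (A.6) and $\lambda_d>\lambda_{d+1}$, the Hessian is positive definite at $h_P$. At any other critical point there are $i\in I$ and $j\notin I$ with $\lambda_i<\lambda_j$, so it is a saddle point.

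*3. Inequality (2).* The kernel of the Hessian consists of the points with $\beta=0$ and with $Z_{ji}=0$ whenever $\lambda_i\ne\lambda_j$. All these points describe $\Sigma$-invariant subspaces. They are therefore critical, and $W$ is constant on the kernel.

Let $\theta^\perp$ be the component of $\theta$ orthogonal to the kernel. Continuity of the Hessian gives $|\nabla W|\ge c|\theta^\perp|$ and $|W-W(h_*)|\le C|\theta^\perp|^2$ near $h_*$. This proves (B), and Theorem 1 applies. □

**Proof of Theorem 3.** Take $\mu=0$. Condition (A) is immediate. Write $W_R$ for the criterion at $P_R$.

*1. The critical points are bounded uniformly in $R$.* Choose $\delta>0$ such that $(1-\varepsilon)(1-\delta)\ge1-\alpha$ and $\varepsilon+\delta<(1-\alpha)/2$. Choose $L$ with $P_0(|X|>L)\le\delta$.

Let $h$ be critical, and let $b\neq0$ be its point nearest to the origin. The radius of $S(h)$ is at most $|b|+L$. The component of the residual along $b$ is $b^\top x/|b|-|b|$, and its integral over $S(h)$ vanishes.

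Let $w$ be the $P_R$-probability of $S(h)\cap\{|x|\le L\}$. Then $w\ge1-\alpha-\varepsilon-\delta$, and

$$0\le w(L-|b|)+(1-\alpha-w)(|b|+L).$$

Hence $|b|\le L/(1-\alpha-2\varepsilon-2\delta)$.

*2. Convergence in $C^2$.* Put

$$\Lambda_R(h,s)=(1-\alpha)s-\int(s-\rho_h)_+\,dP_R .$$

Its first derivatives are $1-\alpha-F$ and $JM$, so it is $C^2$ by the proof of Lemma 1. Moreover, $\partial_s^2\Lambda_R<0$ and $W_R(h)=\max_s\Lambda_R(h,s)$.

Write $h=\{V^\top x=b\}$, and let $\psi_V$ be the density of $V^\top Y$. Our assumptions on $Y$ make $\psi_V(y)$ a $C^2$ function of $(V,y)$. A change of variables gives

$$\int(s-\rho_h)_+\,dQ_R=R^{-q}s^{1+q/2}\int_{|z|\le1}(1-|z|^2)\,\psi_V\Big(\frac{b+\sqrt s\,z}{R}\Big)\,dz .$$

This tends to zero in $C^2$ on compact sets of pairs $(h,s)$ with $s>0$. By the implicit function theorem, $W_R\to(1-\varepsilon)W^0$ in $C^2$ on compact sets. Here $W^0$ is the criterion of $P_0$ at the level $\alpha'\in(0,\alpha]$ defined by $1-\alpha'=(1-\alpha)/(1-\varepsilon)$.

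*3. Conclusion.* The eigenvalues are distinct, so by Theorem 2 and (A.6) the function $W^0$ has finitely many critical points, all nondegenerate. For large $R$, the function $W_R$ has exactly one critical point near each of them. That point is nondegenerate, has the same index, and converges to the corresponding critical point of $W^0$. By Step 1 there are no others. The theorem now follows from Theorem 1. □

**Proof of Theorem 4.** We first check that Lemmas 1 and 2 hold for the new family. Distinct parameters give distinct ellipsoids, whose boundaries meet in a set of zero area. A directional derivative of $\rho$ has the form

$$(x-b)^\top\dot\Gamma(x-b)-2\dot b^\top\Gamma(x-b),\qquad \operatorname{tr}(\Gamma^{-1}\dot\Gamma)=0.$$

It is constant on the boundary only if $\dot b=0$ and $\dot\Gamma=0$.

With the ellipsoid held fixed, the criterion has a single critical point, which is its minimizer. It is given by the mean and the normalized inverse covariance matrix, so it is continuous in the moments.

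For (R1), the means and covariance matrices of all $k$-subsets are bounded by the law of large numbers. The covariance matrices are also bounded below, because thin slabs have uniformly small probability and form a Glivenko–Cantelli class. The elemental start is tight. The rest of the proofs of Lemmas 1–5 and Theorem 1 is unchanged, and Proposition 1 will be vacuous here.

By affine equivariance, take $\mu=0$ and $\Sigma=I$. At a critical point, rotate so that $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_p)$. The pairing argument in the proof of Theorem 2 gives $b=0$. After the substitution $y=\Gamma^{1/2}x$, stationarity in $\Gamma$ says that

$$\int_{|y|^2\le s}y_j^2\,g\Big(\sum_l y_l^2/\gamma_l\Big)\,dy$$

does not depend on $j$. If $\gamma_i<\gamma_j$, exchanging $y_i$ and $y_j$ shows that the $i$th integral is strictly smaller than the $j$th. So $(0,I)$ is the only critical point.

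At this point the location block of the Hessian is positive definite by the chord argument above, and the mixed block vanishes by symmetry. For a symmetric traceless matrix $D\ne0$, along $\Gamma=e^{tD}$ we have

$$\frac{dW}{dt}=\int_{|y|^2\le s(t)}y^\top Dy\ g(y^\top e^{-tD}y)\,dy,\qquad \frac{d^2W}{dt^2}\Big|_{t=0}=-\int_{|y|^2\le s(0)}(y^\top Dy)^2g'(|y|^2)\,dy>0 .$$

The boundary term vanishes because $\operatorname{tr}D=0$. Thus the only critical point is a nondegenerate minimum.

The exact MCD is a fixed point of the step, so it converges to this minimum by Lemma 3(b). The proof of Theorem 1 then gives (5). Finally, (R2), (R3) and the smoothness of $m$ show that the moment vectors of the two retained subsets differ by $o_P(n^{-1/2})$. The same is therefore true of their means and covariance matrices. □
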